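# SHARP THRESHOLDS FOR CONSISTENT ESTIMATION OF MIXTURE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

The estimator of mixture complexity of James, Priebe and Marchette adds normal components until the Kullback–Leibler distance to a kernel estimate with bandwidth $h$ drops by at most a threshold $a_n\to0$. This article determines how large the threshold must be for almost sure consistency when the data come from a finite univariate normal mixture. No bound is placed on the means, the variances or the number of components. For $1/n\le h\to0$, the critical value of $na_n$ is, to first order, $\log(1/h)+\min\{\log(1/h),\frac12\log\log n\}+\log\log n$. Sufficiency holds for all data-driven bandwidths in this range, and necessity for those within a bounded factor of a nonrandom sequence. For $h$ of order $n^{-\gamma}$, $0<\gamma<1$, and nonrandom nondecreasing $na_n$, consistency holds if and only if $\sum n^{\gamma-1}(\log n)^{3/2}e^{-na_n}<\infty$. With such bandwidths the customary threshold $3/n$ sends the estimate to infinity.

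*Key words and phrases.* Finite mixture model, number of components, minimal penalty, integral test.

## 1. Introduction.

Let $\mathscr F_m$ be the set of normal mixtures

$$f(y)=\sum_{j=1}^m\pi_j\phi(y;\theta_j),\qquad\theta_j=(\mu_j,\sigma_j^2)\in\mathbb R\times(0,\infty).$$

Let $X_1,X_2,\ldots$ be independent with density $g$, and let $m_0=\min\{m:g\in\mathscr F_m\}$. James, Priebe and Marchette (2001) estimate $m_0$ by the first order $\hat m_n$ at which one more component improves the fit to a kernel estimate by at most $a_n$. Their Theorem 1 asserts that $\hat m_n\to m_0$ a.s. for every $a_n\to0$, provided $h\to0$ and $nh/\log n\to\infty$. Its proof argues that the improvement at $m_0$ tends to zero, but does not compare it with $a_n$. We show that the statement needs correction, and replace it by a sharp one.

Suppose that $m_0<\infty$, $a_n\to0$ and $1/n\le h\to0$, and put

$$\tau_n(h)=\log\frac1h+\min\Big\{\log\frac1h,\ \frac12\log\log n\Big\}+\log\log n.\tag{1}$$

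The estimator is strongly consistent if $na_n\ge(1+\epsilon)\tau_n(h)$, however $h$ is chosen from the data. It is not strongly consistent if $na_n\le(1-\epsilon)\tau_n(h)$ and $h$ is comparable to a nonrandom sequence. For $h\asymp n^{-\gamma}$, $0<\gamma<1$, we give an exact test for nonrandom nondecreasing $na_n$. In particular,

$$na_n=\gamma\log n+c\log\log n\quad\text{gives strong consistency if and only if}\quad c>5/2.$$

These boundaries do not depend on $g$.

The closest earlier work is that of Gassiat and van Handel (2013). For penalized likelihood in location mixtures with a bounded parameter set, they show that the minimal penalty has order $\log\log n$, with an unspecified constant that may depend on $g$. For normal location mixtures, penalties of any order between $\log\log n$ and $n$ remain consistent if the means are confined to a ball of radius $O(\sqrt{\log\log n})$. By (1), the smoothed rule with $\log(1/h)=o(\log\log n)$ needs only $(1+\epsilon)\log\log n$, with both means and variances unrestricted. The constant $1$ is the one they find for regular parametric models.

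Sufficient conditions on compact parameter sets are given by Keribin (2000) and Nguyen and Nguyen (2025). Hellinger versions of the present estimator are studied by Woo and Sriram (2006) and Ho, Nguyen and Ritov (2020). For the divergence of the likelihood ratio when a mean is unbounded, see Hartigan (1985) and Liu and Shao (2004). Gassiat and Naulet (2026) treat the different problem of minimax error over separated location mixtures. We know of no earlier exact threshold for the unrestricted location-scale family.

Section 2 collects notation and tools, and Section 3 defines the estimator. The main results are proved in Section 4. Section 5 treats the choices made in practice.

## 2. Preliminaries.

Write $\phi_h$ for the $N(0,h^2)$ density, $g_h=\phi_h*g$, and $\mathscr F_m^h=\{\phi_h*f:f\in\mathscr F_m\}$. The kernel estimator is

$$\tilde f_h(y)=n^{-1}\sum_{i\le n}\phi_h(y-X_i).$$

The letter $\psi$ denotes a normal density, with mean $\mu$ and standard deviation $s$. For a mixture $q$ with a given representation, $s(q)$ is the smallest component standard deviation. The variables $Z,Z_i$ are independent standard normals, independent of the data. Positive constants $c,C$ may change from line to line, and depend only on $g$ and on quantities declared fixed.

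When $m_0<\infty$, write $g=\sum_{j\le m_0}\pi_j\varphi_j$, with $\varphi_j=\phi(\cdot;\theta_j)$ and $\varphi_{j,h}=\phi_h*\varphi_j$. For $0\le h\le1$ and fixed $i+j\ge1$, direct calculation gives

$$|\partial_y^i\partial_{h^2}^j\log g_h(y)|\le C(1+|y|)^{i+2j},\qquad g_h\ge\frac g{1+Ch^2},\qquad g(y)\ge ce^{-Cy^2}.\tag{2}$$

If $s\le1$ and $\delta(1+\mu^2)$ is small, completing the square gives

$$w\psi(y)e^{C\delta(1+y^2)}=w^*\psi^*(y),\qquad w\le w^*\le w\{1+C'\delta(1+\mu^2)\},\tag{3}$$

where $\psi^*$ is normal, $s\le s^*\le2s$ and $|\mu^*-\mu|\le C'\delta|\mu|$. The functions $y^i\phi(y;\theta)$ are linearly independent, as their decay at $+\infty$ shows.

We use the following known results.

**(F1)** Call a family *definable* if it is described, jointly in its argument and finitely many real parameters, by a first-order formula in $+,\times,<,\exp$. A definable family of sets is a Vapnik–Chervonenkis (VC) class, so it picks out at most $CK^C$ subsets of $K$ points. Functions of one variable in a definable family have a bounded number of monotone pieces [Wilkie (1996); van den Dries (1998), Chapters 3 and 5].

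**(F2)** For a VC-subgraph class with envelope $V$, fixed points $\xi_i$ and independent random signs $\epsilon_i$,
$$E\exp\Big(4\sup_v\Big|\sum\epsilon_iv(\xi_i)\Big|\Big)\le2\exp\Big(C\sum V(\xi_i)^2\Big),$$
where $C$ depends only on the VC index [van der Vaart and Wellner (1996), Corollary 2.2.5, Lemma 2.2.7 and Theorem 2.6.7].

**(F3)** Every point in the closure of a semianalytic set is the initial point of an analytic arc that otherwise lies in the set [Łojasiewicz (1965), Section 19].

**(F4)** Let $G$ be the distribution function of $g$. On a suitable probability space there are partial sums $\mathbb B_n$ of independent Gaussian white noises with intensity $g$ such that, a.s.,
$$\sup_y\Big|\sum_{i\le n}\{1(X_i\le y)-G(y)\}-\mathbb B_n(-\infty,y]+G(y)\mathbb B_n(\mathbb R)\Big|=O(\log^2n)$$
[Komlós, Major and Tusnády (1975)].

**(F5)** If $\sum P(E_i)=\infty$, then
$$P(E_i\text{ infinitely often})\ge\limsup_k\Big(\sum_{i\le k}P(E_i)\Big)^2\Big/\sum_{i,j\le k}P(E_i\cap E_j)$$
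[Kochen and Stone (1964)].

## 3. Estimation procedure.

With $\mathrm{KL}(p,q)=\int p\log(p/q)$, put

$$\Delta_{n,m}(h)=n\Big\{\inf_{q\in\mathscr F_m^h}\mathrm{KL}(\tilde f_h,q)-\inf_{q\in\mathscr F_{m+1}^h}\mathrm{KL}(\tilde f_h,q)\Big\}.$$

The estimator of James, Priebe and Marchette is

$$\hat m_n=\min\{m:\Delta_{n,m}(h_n)\le na_{n,m+1}\},$$

where $\min\emptyset=\infty$. Unless stated otherwise, the bandwidth and thresholds may depend on the data. We assume throughout that, a.s.,

$$1/n\le h_n\ \text{ for large }n,\qquad h_n\to0,\qquad0<a_{n,m}\to0\ \text{ for each }m.\tag{4}$$

When $m_0<\infty$, write $\Delta_n=\Delta_{n,m_0}$, $x_n=na_{n,m_0+1}$ and $\Lambda_n(q)=n\int\tilde f_h\log(q/g_h)$. Since $\Lambda_n(g_h)=0$,

$$\Delta_n(h)=\sup_{\mathscr F^h_{m_0+1}}\Lambda_n-\sup_{\mathscr F^h_{m_0}}\Lambda_n\le\sup_{\mathscr F^h_{m_0+1}}\Lambda_n.\tag{5}$$

## 4. Main results.

We first rule out underestimation. The proof adapts the directional derivative argument of Leroux (1992, Lemma 3), and needs no condition on $g$.

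**LEMMA 1.** *For any density $g$ and any $m<m_0\le\infty$, $\liminf\Delta_{n,m}(h_n)/n>0$ a.s.*

PROOF. Fix a sample path on which the empirical measures, and hence the $\tilde f_{h_n}$, converge weakly to $g$. Suppose that $\Delta_{n,m}/n\to0$ along a subsequence. Take $p_n\in\mathscr F_m^{h_n}$ within $1/n$ of the infimum.

Along a further subsequence all parameters of $p_n$ converge in the extended line. Then $p_n\to p$ locally uniformly off a finite set, where $p$ is a combination of at most $m$ normal densities with total weight at most one.

For fixed $\psi$ and $0<w<1$, the density $(1-w)p_n+w\psi$ lies in $\mathscr F^{h_n}_{m+1}$ for large $n$. Hence $\int\tilde f_{h_n}\log(1-w+w\psi/p_n)\le o(1)$. The logarithm is bounded below, so truncation and weak convergence give
$$\int g\log(1-w+w\psi/p)\le0.$$
Thus $p>0$. Dividing by $w$ and letting $w\downarrow0$ gives $\int g\psi/p\le1$, by Fatou's lemma. Shrinking $\psi$ to Lebesgue points gives $g\le p$ a.e. Therefore $g=p\in\mathscr F_m$, a contradiction. □

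**THEOREM 1.** *Assume (4). If $m_0=\infty$, then $\hat m_n\to\infty$ a.s. If $m_0<\infty$, the following hold.*

(i) *If $\liminf x_n/\tau_n(h_n)>1$ a.s., then $\hat m_n\to m_0$ a.s.*

(ii) *Suppose that $h_n/\bar h_n$ is a.s. bounded away from $0$ and $\infty$ for some nonrandom $\bar h_n$. If $\limsup x_n/\tau_n(h_n)<1$ a.s., then $\hat m_n>m_0$ infinitely often, a.s.*

**THEOREM 2.** *Assume (4) and $m_0<\infty$. Let $n^\gamma h_n$ be a.s. bounded away from $0$ and $\infty$, where $0<\gamma<1$, and let $x_n$ be nonrandom and nondecreasing. Then $P(\hat m_n\to m_0)$ equals $1$ or $0$ according as*

$$\sum_nn^{\gamma-1}(\log n)^{3/2}e^{-x_n}\tag{6}$$

*converges or diverges.*

PROOF OF THEOREMS 1 AND 2. By Lemma 1, each $m<m_0$ is rejected for large $n$. It remains to decide whether $\Delta_n(h_n)\le x_n$ for all large $n$. Theorem 1(i) follows from Lemma 6(c) below, and Theorem 1(ii) from Lemma 9(a).

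By monotonicity, (6) converges exactly when $\sum N^\gamma(\log N)^{3/2}e^{-x_N}$ does, with $N$ running through the powers of two. Theorem 2 then follows from Lemmas 7 and 9(b). □

From now on $m_0<\infty$.

### 4.1. *An upper bound for all bandwidths.*

Let $h_0$ be the small constant of Lemma 4. A *block* is a set of pairs $(n,h)\in[N,2N]\times[\eta,2\eta]$, where $N$ and $\eta$ are integer powers of two and $1/(2N)\le\eta\le h_0/2$. Put

$$\ell=\log N,\qquad u=\log(\ell/\eta),\qquad R=\min(u/\eta,A\sqrt\ell),\qquad J=[-R,R].$$

Here $A$ is a large constant, so that $\max_{i\le2N}|X_i|\le A\sqrt\ell/2$ for large $N$, a.s. On a block,

$$\tau_n(h)=\log(\ell R/\eta)+O(\log u)\asymp u.\tag{7}$$

*Eventually* will mean almost surely, throughout all blocks with $N$ large. Failure probabilities of order $\ell^{-1}e^{-\epsilon u}$, and in particular of order $e^{-2u}$, are summable over blocks.

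For a mixture $q$, write $r=q/g_h$, $b=\sqrt q-\sqrt{g_h}$, $H^2=\int b^2$ and
$$\Lambda_n^J(q)=n\int_J(\tilde f_h\log r-q+g_h).$$

The next lemma shows that almost nothing can be gained outside $J$. This is the source of the minimum in (1). Chi-square bounds for smoothed empirical measures are also used by Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020).

**LEMMA 2.** *Eventually, for all $m$ and all $q\in\mathscr F^h_m$,*
$$\Lambda_n(q)\le\Lambda_n^J(q)-\frac n2\int_{J^c}b^2+1.$$

PROOF. We must show that $n\int_{J^c}(\tilde f_h\log r-q+g_h+b^2/2)\le1$. If $R=A\sqrt\ell$, the integrand is at most $C(\ell+y^2)\phi_h(y/2)+2g_h$, and the claim holds for large $A$.

Let $R=u/\eta$. Since $\log r\le2(\sqrt r-1)$, the integrand is at most
$$2b(\tilde f_h-g_h)/\sqrt{g_h}-b^2/2\le2(\tilde f_h-g_h)^2/g_h.$$
In $L^2(J^c)$, the function $V_n(h)=n(\tilde f_h-g_h)/\sqrt{g_h}$ is a sum of centered independent copies of $\xi_h=\phi_h(\cdot-X)/\sqrt{g_h}$. By (2),
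$$\xi_h^2+(h\partial_h\xi_h)^2\le Ch^{-1}(1+y^4)\phi_{0.9h}(y-X)/g_h(y).$$
Comparing components gives $g_{0.9h}/g_h\le Ce^{-ch^2y^2}$. Hence
$$E\|\xi_h\|^2+E\|h\partial_h\xi_h\|^2\le C\eta^{-6}e^{-cu^2}\le Ce^{-2u}.$$
Moreover,
$$\sup_h\|V_n(h)\|^2\le2\|V_n(\eta)\|^2+\frac2\eta\int_\eta^{2\eta}\|h\partial_hV_n(h)\|^2dh.$$
The right side is a submartingale, with mean $O(Ne^{-2u})$ at $n=2N$. By Doob's inequality, $2\|V_n(h)\|^2/n\le1$ throughout the block, except with probability $O(e^{-2u})$. □

The change of measure at the end of the next proof is familiar from prediction under logarithmic loss [Cesa-Bianchi and Lugosi (2001)].

**LEMMA 3.** *Fix $m$, $\kappa\in(0,1)$, $\lambda\in\{\frac12,1\}$ and a definable family of positive functions. Let $B$ belong to the family, with $N\int_JB\le D$ and $D\ge1$. For large $N$ and $x>0$, except with probability $C(uD)^Ce^{-\kappa x}$,*
$$\lambda\Lambda_n^J(q)+(1-\lambda)n\int_Jb^2\le x\tag{8}$$
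*for all $(n,h)$ in the block and all $q\in\mathscr F_m$ with $b^2\le B$ on $J$.*

PROOF. Split $[\eta,2\eta]$ into $O(u^2D)$ intervals $[h_-,h_+]$ with $\rho=h_+/h_-\le1+1/(u^2D)$, and fix one of them. By (2) and $R\le u/\eta$, we have $|\log(g_h/g_{h_+})|\le C/D$ on $J$.

Put $Y_i=X_i+h_+Z_i$, $\xi_i=(Y_i,Z_i)$ and $\vartheta_h(z)=\kappa\phi_h(h_+z)/\phi_{h_+}(h_+z)$. Then
$$E_Z[\vartheta_h(Z)f(X+h_+Z)]=\kappa(\phi_h*f)(X),\qquad\vartheta_{h_-}/\rho\le\vartheta_h\le\kappa\rho\le(1+\kappa)/2.$$
Define $t(y,z)=1+\vartheta_h(z)\{r(y)^\lambda-1\}1_J(y)$, so that $t\ge c$. Concavity gives $\log t\ge\lambda\vartheta_h1_J\log r$. Also
$$\log Et\le Et-1=\kappa\Big\{\lambda\int_J(q-g_h)-(1-\lambda)\int_Jb^2\Big\}.$$
By Jensen's inequality, the left side of (8) is at most $\kappa^{-1}\log S_n$, where
$$S_n=E\Big[\sup_t\prod_{i\le n}\frac{t(\xi_i)}{Et}\,\Big|\,X_1,\ldots,X_n\Big].$$
This is a submartingale, so it suffices to prove $ES_{2N}\le CD^C$.

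We construct brackets. With $F=C(B/g_{h_+})^{1/2}$, the functions $v=(\sqrt r-1)/F$ take values in $[-1,1]$ on $J$. By (F1) their total variations are bounded. Split $J$ into $K=\lceil D\rceil$ intervals, on each of which $\int B\le1/N$. On each interval, round the infimum and supremum of $v$ outward to multiples of $1/K$. The resulting step functions satisfy $\int_J(\bar v-\underline v)^2B\le C/N$. They are determined by $O(K^2)$ instances of a definable condition, so at most $CD^C$ pairs occur.

Fix a pair. Let $\underline t,\bar t$ be the pointwise extremes of $t$ as $v$ and $\vartheta_h$ range between their bounds, subject to $1+Fv\ge0$. Since $t\ge c$, the function $\sqrt t$ is Lipschitz in $\sqrt r$. A change of size $a$ in $\vartheta_h$ changes $\sqrt t$ by at most $C\sqrt a\,|\sqrt r-1|$. Therefore
$$E(\sqrt{\bar t}-\sqrt{\underline t})^2\le C\int_J(\bar v-\underline v)^2B+C\int_JF^2(\rho g_{h_+}-g_{h_-}/\rho)\le C/N.$$

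Let $Q$ have density $\bar t/E\bar t$ with respect to the law of $\xi_1$. The functions $v_t=1-t/\bar t$ in this bracket form a VC-subgraph class of bounded index. Their envelope $V=1-\underline t/\bar t\le1$ satisfies $E_QV^2\le C/N$. With $n=2N$ large,
$$E\sup_t\prod_i\frac{t(\xi_i)}{Et}=E_Q\sup_t\prod_i\frac{1-v_t(\xi_i)}{1-E_Qv_t}\le E_Q\exp\Big(2\sup_t\Big|\sum_i\{v_t(\xi_i)-E_Qv_t\}\Big|\Big).$$
By symmetrization and (F2), this is at most $2(1+CE_QV^2)^n\le C$. Summing over the brackets completes the proof. □

**LEMMA 4.** *There are $h_0,\delta_0>0$ such that, if $h\le h_0$, $q\in\mathscr F_{m_0+1}$ and $H\le\delta\le\delta_0$, one of the following holds.*

(a) *$s(q)\ge c$ and $|q-g_h|\le C\delta g^{3/4}$.*

(b) *$q=(p+w\psi)/(1+w)$, where $\psi$ is one component, $p\in\mathscr F_{m_0}$ is formed from the others, and*
$$s(p)\ge c,\quad0\le w\le C\delta,\quad|p-g_h|\le C\delta g^{3/4},\quad|\log(p/g_h)|\le C\delta(1+y^2).$$

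*If $q\in\mathscr F_{m_0}$, the bounds on $p$ hold for $q$ itself.*

PROOF. Take small disjoint closed balls $U_j$ about the $\theta_j$. Suppose that $h,\delta\to0$, so that $q\to g$ in $L^1$. A component whose parameter leaves every compact set tends to zero a.e. along a subsequence. By linear independence, the components converging to $\theta_j$ carry limiting weight $\pi_j$. So each $U_j$ contains a component when $h_0$ and $\delta_0$ are small.

Suppose first that all components lie in $\bigcup U_j$. Let $\|f\|_+$ be the Sobolev $W^{1,2}$ norm of $fg^{-3/4}$, and let $\|f\|_-=\|\phi_1*f\|_2$. Both are Hilbert norms. We have $|f|\le C\|f\|_+g^{3/4}$ and $\|f\|_-\le\|f\|_1\le C\|f\|_+$.

The vector $v$ of weights, component parameters and $h^2$ ranges over a compact set. For complex parameters near $U_j$, the normal density and its derivative are $O(g^{7/8})$. Hence $f_v=q-g_h$ is analytic in $v$ for $\|\cdot\|_+$, and both squared norms are real analytic.

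If $\|f_v\|_+/\|f_v\|_-$ were unbounded, (F3) would give an analytic arc $(v(a),\epsilon(a))$ with $\epsilon(0)=0$ and
$$\|f_{v(a)}\|_-^2<\epsilon(a)\|f_{v(a)}\|_+^2\qquad\text{for small }a>0.$$
Write $f_{v(a)}=a^kf+O(a^{k+1})$ with $f\ne0$. Then $\|f\|_-=0$, which is impossible. Since $\|f_v\|_1\le2\delta$, (a) follows.

Otherwise exactly one component $\psi$ lies outside $\bigcup U_j$. Let $d$ be the distance between the parameters of $p$ and those of $g_h$. Both $d$ and $w$ tend to zero with $h$ and $\delta$. Suppose that $(d+w)/\delta\to\infty$ along such a sequence. Then
$$\frac{p-g_h}{d+w}+\frac w{d+w}(\psi-g_h)\to0\quad\text{in }L^1.$$
Along a subsequence the first term converges in $\mathscr S=\mathrm{span}\{\varphi_j,\varphi_j',\varphi_j''\}$. If $w/(d+w)\to0$, its limit is nonzero by linear independence, a contradiction. Otherwise $\psi$ has an $L^1$ limit point in $\mathscr S$. That limit is a normal density different from every $\varphi_j$, again a contradiction.

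Thus $d+w\le C\delta$, and the mean value theorem gives (b). The same argument with $w=0$ gives the last assertion. □

Put $\chi=w\psi/(1+w)$ in case (b), $\chi=0$ in case (a), and $\beta=\min(\chi,\chi^2/g_h)$. Then $|\sqrt q-\sqrt{g_h+\chi}|\le C\delta g^{1/4}$ and $(\sqrt{g_h+\chi}-\sqrt{g_h})^2\asymp\beta$. Hence

$$b^2\le C\beta+C\delta^2\sqrt g,\qquad\int\beta\le C\delta^2.\tag{9}$$

**LEMMA 5.** *Let $N$ be large, $\delta$ small and $\eta/(2u)\le\omega\le1/R$. There is a collection of at most $Cu^4R/\omega$ functions*
$$B(y)=C\delta^2\sum_{i=1}^9(\omega+|y-y_i|)^{-1},$$
*each with $\int_JB\le Cu\delta^2$, that has the following property. If $h\in[\eta,2\eta]$, $q\in\mathscr F_{m_0+1}$, $H\le\delta$ and $s(q)\ge\omega$, then $b^2\le B$ on $J$ for some $B$ in the collection.*

PROOF. The integral bound holds because $\log(R/\omega)\le Cu$. The center $y_1=0$ accounts for the term $\delta^2\sqrt g$ in (9). It remains to bound $\beta$.

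Consider the interval of length $\min\{s,(1+|y|)^{-1}\}$ that starts at $y$ and points toward $\mu$. On it $\chi\ge c\chi(y)$ and $g_h\le Cg_h(y)$. So (9) gives
$$\beta(y)\le C\delta^2(s^{-1}+1+|y|).\tag{10}$$

Let $s\le\min_j\sigma_j$. Then $\beta$ is comparable to the log-concave function $\min(\chi,\min_j\chi^2/\varphi_{j,h})$. If $y_*$ maximizes that function on $J$, unimodality, (9) and (10) give $\beta(y)\le C\delta^2/(\omega+|y-y_*|)$. Rounding $y_*$ to $\omega\mathbb Z$ leaves $O(R/\omega)$ choices.

Let $s>\min_j\sigma_j$, and put $A_0=\max_j|\mu_j|$. On $[-A_0,A_0]$, (10) gives $\beta\le C\delta^2$, which is covered by the center $0$. We treat the right tail; the left is symmetric.

On $[A_0,\infty)$, $g_h$ is comparable to one component $\varphi_{j,h}$. Define $y_0$ by $\int_{y_0}^\infty\varphi_{j,h}=\delta^2$. On $[A_0,y_0]$, Mills' ratio and (10) give $\beta\le Cg_h$, and hence $\beta\asymp\chi^2/\varphi_{j,h}$. On $[y_0,\infty)$ we have $\beta\le\chi\le\beta+g_h$.

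So on the intersection $[a,a']$ of either interval with $J$, we have $\beta\le Cf$, where $\int_a^{a'}f\le C\delta^2$ and $\log f$ is a quadratic with second derivative at least $-C$. If $f$ has no interior local maximum, then $f\ge f(y)$ on $[a,y]$ or on $[y,a']$. If it has one, at $y_*$, then $f\ge f(y)$ between $y$ and $y_*$, and $f\ge cf(y_*)$ within distance one of $y_*$. Consequently
$$f(y)\le C\delta^2\Big(\frac1{|y-a|}+\frac1{|y-a'|}+\frac1{1+|y-y_*|}\Big),$$
where the last term is needed only if $y_*$ exists. It exists for at most one of the two intervals: if $\mu\ge y_0$ the first function is increasing, and otherwise the second is decreasing.

Round $y_*$ to an integer, which gives $O(R)$ choices. By (10) we may add $1/R$ to the first two denominators, and then round $\min(y_0,R)$ to $R^{-1}\mathbb Z$. As $h$ varies, $y_0-\mu_j$ is proportional to $(\sigma_j^2+h^2)^{1/2}$. So $\min(y_0,R)$ moves by at most $C\eta^2R\le Cu^2/R$, which gives $O(u^2)$ choices.

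The remaining centers are $\pm A_0$ and $\pm R$. The two tails together give $O(u^4R^2)$ choices, and $R\le1/\omega$. □

The next proof uses peeling over dyadic blocks, as in Gassiat and van Handel (2013).

**LEMMA 6.** *Fix $m$ and $\epsilon>0$. The following hold eventually.*

(a) *If $q\in\mathscr F_m^h$ and $\Lambda_n(q)\ge0$, then $NH^2\le C\ell$.*

(b) *If $q\in\mathscr F^h_{m_0+1}$ and $\Lambda_n(q)\ge0$, then $NH^2\le Cu$ and*
$$\Lambda_n(q)\le\log\{\ell R\max(R,1/s(q))\}+\epsilon u.$$

(c) $\Delta_n(h)\le(1+\epsilon)\tau_n(h)$.

PROOF. By Lemma 2, $\Lambda_n(q)\ge0$ implies
$$\Lambda_n^J(q)+n\int_Jb^2\ge nH^2/2-1.\tag{11}$$
Since $b^2\le CN$, part (a) follows from Lemma 3 with $\lambda=\kappa=\frac12$, $B\equiv CN$, $D=N^3$ and $x$ a large multiple of $\ell$.

For (b), let $d\le C\ell$ be a power of two. Apply Lemma 5 with $\delta^2=d/N$ and $\omega=\eta/u$, and then Lemma 3 with $\lambda=\kappa=\frac12$ and $x=d/10$. The probability that (11) holds for some $q$ with $d/2<NH^2\le d$ is at most $e^{Cu}d^Ce^{-d/20}$. For large $C_1$, the sum over $d\ge C_1u$ is at most $e^{-2u}$. Together with (a), this gives $NH^2\le Cu$.

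Now take $\delta^2=Cu/N$, and let $\omega$ run through the $O(u)$ powers of two in $[\eta/(2u),1/R]$. Apply Lemmas 5 and 3 with $\lambda=1$ and $x=\log(\ell R/\omega)+\epsilon u/2$. As $x\le Cu$, a fixed $\kappa$ close to one makes the total failure probability at most $Cu^C\ell^{-1}e^{-\epsilon u/3}$. Lemma 2 then gives (b).

Finally, $\max(R,1/s(q))\le u/\eta$, so (c) follows from (b), (5) and (7). □

### 4.2. *The convergent case of the integral test.*

The factors $u^C$ lost above are too large for Theorem 2. We remove them by treating a narrow extra component directly.

**LEMMA 7.** *Fix $\gamma\in(0,1)$ and $L\ge1$. Let $x_N$ be nonrandom, with $\sum_NN^\gamma\ell^{3/2}e^{-x_N}<\infty$ over powers of two. Then eventually $\Delta_n(h)\le x_N$ on the blocks with $L^{-1}\le N^\gamma\eta\le L$.*

PROOF. *Step 1: reduction to one component.* Convergence implies $x_N\ge\gamma\ell$ for large $N$. If $\Delta_n(h)>x_N$, some $q\in\mathscr F^h_{m_0+1}$ has $\Lambda_n(q)>x_N+\sup_{\mathscr F^h_{m_0}}\Lambda_n$. By Lemma 6(b), $s(q)\le N^{-\gamma/2}$. So Lemma 4(b) applies with $\delta^2=C\ell/N$ and $h<s\le N^{-\gamma/2}$. Since $p\in\mathscr F_{m_0}^h$,
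$$x_N<n\int\tilde f_h\log(1+w\psi/p)-n\log(1+w).$$

If $|\mu|>A\sqrt\ell$, then $|X_i-\mu|\ge|\mu|/2$ for all $i\le n$. Since $p\ge ce^{-Cy^2}$, the right side is then at most $n\int\tilde f_h\psi/p=o(1)$. Hence $|\mu|\le A\sqrt\ell$.

Integrating $\beta$ over $[\mu,\mu+s]$ in (9) gives
$$k(w,\mu,s):=N\min\Big\{w,\frac{w^2}{sg(\mu)}\Big\}\le C\ell.$$
Thus $w\le C\ell/N+C(\ell s/N)^{1/2}$, and $nw\delta\ell\to0$. By (3), $w\psi/p\le w^*\psi^*/g_h$ with $n(w^*-w)\to0$. Dropping the stars, we have
$$\Gamma_n:=n\int\tilde f_h\log(1+\nu)-n\log(1+w)\ge x_N-1,\qquad\nu=w\psi/g_h,\tag{12}$$
for some parameters with $\eta\le s\le2N^{-\gamma/2}$, $|\mu|\le2A\sqrt\ell$ and $k\le C\ell$. Also $w\ge N^{-C}$, because $\sup\nu\le wN^C$.

*Step 2: one box.* Cover these parameters by boxes
$$[w_0,2w_0]\times[\mu_0,\mu_0+s_0]\times[s_0,2s_0]\times[\eta,2\eta]$$
for $(w,\mu,s,h)$, where $w_0$ and $s_0\ge\eta$ are powers of two and $\mu_0\in s_0\mathbb Z$. Write $k=k(w_0,\mu_0,s_0)$. We claim that
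$$P\Big(\max_{N\le n\le2N}\sup_{\rm box}\Gamma_n\ge x\Big)\le C(1+k)^{3/2}\exp(-x-ck\eta^2/s_0^2).\tag{13}$$

Put $T(X)=E_Z\log\{1+\nu(X+hZ)\}$, $t=e^T/Ee^T$ and $M_n=\prod_{i\le n}t(X_i)$. Below, $\nu$ is evaluated at $X+hZ$. Since $e^T\le(E_Z\sqrt{1+\nu})^2$,
$$Ee^T\le1+w-E\,\mathrm{Var}_Z\sqrt{1+\nu}.$$
On $[\mu+s/2,\mu+5s/2]$ we have $\nu\asymp\nu_*:=w_0/(s_0g(\mu_0))$ and $-(\log\nu)'\asymp1/s_0$. Restricting to $X\in[\mu+s,\mu+2s]$ and $|Z|\le1/4$ gives
$$E\,\mathrm{Var}_Z\sqrt{1+\nu}\ge c\,s_0g(\mu_0)\frac{\nu_*^2}{1+\nu_*}\frac{\eta^2}{s_0^2}\ge\frac{ck\eta^2}{Ns_0^2}.$$
Therefore
$$e^{\Gamma_n}\le M_n\exp(-ck\eta^2/s_0^2).\tag{14}$$

Use the coordinates $(\log w,\mu/s_0,\log s,\log h)$. For a set $I$ of coordinates, let $\partial^I$ differentiate once in each. Put $\epsilon_I=\eta/s_0$ if $I$ contains $\log h$, and $\epsilon_I=1$ otherwise. Let $\zeta=(X-\mu)/s$.

For $I\neq\emptyset$, (2) gives $|\partial^I\log\nu(X+hZ)|\le C\epsilon_I(1+|\zeta|+|Z|)^2$. The derivatives of $a\mapsto\log(1+e^a)$ are $O(e^a/(1+e^a))$. By the chain rule and the Cauchy–Schwarz inequality,
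$$|\partial^Ie^T|\le C\epsilon_Ie^T(1+|\zeta|)^C\bar\nu,\qquad\bar\nu^2=E_Z\frac{\nu^2}{(1+\nu)^2}\le1.$$
Jensen's inequality and Chebyshev's association inequality give
$$e^T\bar\nu^2\le E_Z(1+\nu)\,\bar\nu^2\le E_Z\min(\nu,\nu^2).$$
By (2), $g(X)$ and $g_h(X+hZ)$ both equal $g(\mu_0)\exp\{o(1)(1+\zeta^2+Z^2)\}$. Also $(\zeta+hZ/s)^2+Z^2\ge c(\zeta^2+Z^2)$. Integration over $(\zeta,Z)$ yields
$$E[(\partial^Ie^T)^2/e^T]\le C\epsilon_I^2s_0g(\mu_0)\min(\nu_*,\nu_*^2)=C\epsilon_I^2k/N.$$
In particular $|\partial^IEe^T|\le C\epsilon_I(k/N)^{1/2}$. Since $1\le Ee^T\le2$, it follows that $E[(\partial^It)^2/t]\le C\epsilon_I^2k/N$.

Now $\partial^IM_n/M_n$ is the sum, over partitions $\{I_1,\ldots,I_d\}$ of $I$, of
$$\sum_{i_1,\ldots,i_d\ \rm distinct}\ \prod_{j\le d}(\partial^{I_j}t/t)(X_{i_j}).$$
Under the density $tg$ each factor has mean zero. So the second moment of this sum is at most $d!\prod_jnE[(\partial^{I_j}t)^2/t]$. Hence, for every $I$,
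$$E|\partial^IM_{2N}|\le C(1+k)^{3/2}(1+\sqrt k\,\eta/s_0).$$

The sides of the box are of order one in our coordinates. The fundamental theorem of calculus, applied in each coordinate, gives $\sup_{\rm box}M_n\le C\sum_I\int_{\rm box}|\partial^IM_n|$. Since $\sup_{\rm box}M_n$ is a submartingale, Doob's inequality and (14) prove (13). The factor $1+\sqrt k\,\eta/s_0$ is absorbed by reducing $c$.

*Step 3: summation.* For $s_0=2^i\eta$ there are $O(2^{-i}\sqrt\ell/\eta)$ values of $\mu_0$. Doubling $w_0$ at least doubles $k$. So, given $s_0$ and $\mu_0$, at most one box has $k\in[2^j,2^{j+1})$, and $O(\ell)$ boxes have $k<1$. The probability of (12) is therefore at most
$$Ce^{-x_N}\frac{\sqrt\ell}\eta\sum_{i\ge0}2^{-i}\Big\{\ell+\sum_{1\le2^j\le C\ell}2^{3j/2}\exp(-c2^j4^{-i})\Big\}\le Ce^{-x_N}\frac{\ell^{3/2}}\eta,$$
because $\sum_i2^{-i}\exp(-c2^j4^{-i})\le C2^{-j/2}$. The Borel–Cantelli lemma completes the proof. □

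### 4.3. *Lower bounds.*

Fix $\epsilon\in(0,1)$ and $C_0$. Choose $c_\epsilon>0$ so that $g\ge N^{-\epsilon/2}$ on $[-c_\epsilon\sqrt\ell,c_\epsilon\sqrt\ell]$ for large $N$.

For $N$ in an infinite set of powers of two, take a number $\eta\in[1/N,1]$, not necessarily dyadic, and put $u=\log(\ell/\eta)$. Take also a level $x\in[1,C_0u]$ and a set $\mathscr A_N$ of at most $e^{C_0u}$ triples $\alpha=(n,\mu,s)$. All these choices are nonrandom. We require that
$$N\le n\le2N,\qquad s\ge N^{\epsilon-1},\qquad|\mu|\le\min(1/s,c_\epsilon\sqrt\ell),$$
and that $s+\eta/s\to0$ uniformly over $\mathscr A_N$. With $\mathbb B_n$ from (F4), define
$$v^2=\int\frac{\psi^2}g,\qquad W_\alpha=\frac1{v\sqrt n}\int\frac\psi g\,d\mathbb B_n,\qquad E_\alpha=\{W_\alpha\ge\sqrt{2x}\}.$$
The $W_\alpha$ are standard normal. For fixed $n$ they locally resemble the scale-space field of Siegmund and Worsley (1995).

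**LEMMA 8.** *Fix $L\ge1$. There is $C=C(g,\epsilon,C_0,L)$ such that, a.s. for all large $N$, the occurrence of $E_\alpha$ with $\alpha\in\mathscr A_N$ implies*
$$\Delta_n(h)\ge x-Cu(\eta^2/s^2+\sqrt s)-2$$
*for every $h\in[\eta/L,L\eta]$ with $h\ge1/n$.*

PROOF. With $z=(y-\mu)/s$ and $0\le h\le s$, (2) gives
$$|\log\{g_h(y)/g(\mu)\}|\le C(1+|z|+s^2z^2).\tag{15}$$
Hence $v^2\asymp1/(sg(\mu))$. Put $w=\sqrt{2x/n}/v$ and $\nu_h=w\psi/g_h$. Then $\zeta:=wv^2\le C\sqrt\ell N^{-\epsilon/4}$. Let $f_h=\phi_h*(\nu_h-\nu_h^2/2)$, and write $\mathbb G(f)=\sum_{i\le n}\{f(X_i)-Ef(X)\}$. By (2),
$$n\int\tilde f_h\log(1+\nu_h)-nw\ge\mathbb G(f_h)-\frac{nw^2}2\int\frac{\psi^2}{g_h}\ge\mathbb G(f_h)-x(1+Ch^2).\tag{16}$$

We have
$$f_h-\nu_0=-\nu_0^2/2+\int_0^{h^2}\partial_af_{\sqrt a}\,da.$$
By (2), (15) and the heat equation, both $\nu_0^2/\zeta$ and $s^2\partial_af_{\sqrt a}$ are bounded in absolute value by $C\zeta e^{-cz^2}$. Any $f$ so bounded has $|f|\le1$ and $nEf(X)^2\le Cu$, whence $Ee^{|\mathbb G(f)|}\le2e^{Cu}$. Apply Jensen's inequality to the average over $a\in[0,L^2\eta^2]$, and then Markov's inequality. Except with probability $e^{-2u}$, all $\alpha\in\mathscr A_N$ satisfy
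$$\sup_{h\le L\eta}|\mathbb G(f_h-\nu_0)|\le Cu(\zeta+\eta^2/s^2).\tag{17}$$

The total variation of $\nu_0$ is $O(\zeta)$, and $\mathbb B_n(\mathbb R)=O(\sqrt{n\log\log n})$ a.s. So (F4) gives
$$\mathbb G(\nu_0)\ge\sqrt{2x}\,W_\alpha-Cu\sqrt s-o(1).\tag{18}$$

Finally, choose $p\in\mathscr F^h_{m_0}$ with $\Lambda_n(p)\ge0$ and within $1$ of the supremum. By Lemmas 6(b) and 4, $p\le g_he^{C\delta(1+y^2)}$ with $\delta^2=Cu/N$. With $w^*,\psi^*$ from (3), we have $w^*\psi^*/p\ge\nu_h$. The competitor $(p+w^*\psi^*)/(1+w^*)$ lies in $\mathscr F^h_{m_0+1}$, so
$$\Delta_n(h)\ge n\int\tilde f_h\log(1+\nu_h)-nw^*-1.$$
Moreover $n(w^*-w)\le Cu\sqrt{sg(\mu)}(1+\mu^2)\le Cu\sqrt s$. Combining these bounds with (16)–(18) proves the lemma. □

**LEMMA 9.** (a) *For bandwidths as in Theorem 1(ii), $\limsup\Delta_n(h_n)/\tau_n(h_n)\ge1$ a.s.*

(b) *Under the assumptions of Theorem 2, if (6) diverges, then $\Delta_n(h_n)>x_n$ infinitely often, a.s.*

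PROOF. For two triples with $n\le n'$, the correlation of $W_\alpha$ and $W_{\alpha'}$ is
$$\rho=\sqrt{n/n'}\,(vv')^{-1}\int\psi\psi'/g.$$
Here primes refer to the second triple. The product $\psi\psi'$ equals $\phi_{\sqrt{s^2+s'^2}}(\mu-\mu')$ times a normal density with mean between $\mu$ and $\mu'$ and standard deviation at most $\min(s,s')$. Put $d=|\mu-\mu'|/\max(s,s')$. The Cauchy–Schwarz inequality and (15) give
$$0\le\rho\le\sqrt{n/n'}\min(1,Ce^{-d^2/5}).\tag{19}$$

We use two normal bounds:
$$P(E_\alpha\cap E_{\alpha'})\le Ce^{4\rho\sqrt{xx'}}P(E_\alpha)P(E_{\alpha'})\qquad\text{if }\rho\le\tfrac12,\tag{20}$$
$$P(E_\alpha\cap E_{\alpha'})\le e^{-x(1-\rho)/2}P(E_\alpha)\qquad\text{if }x=x'.\tag{21}$$
For (20), the derivative of the left side in $\rho$ is the bivariate normal density at the two levels; integrate and apply Mills' ratio. For (21), bound the left side by $P(W_\alpha+W_{\alpha'}\ge2\sqrt{2x})$.

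By the Hewitt–Savage law, the probability that infinitely many $E_\alpha$ occur is $0$ or $1$. It is therefore enough to make it positive, using (F5). We discard small $N$ throughout.

(a) Take $\epsilon<1/3$, $n=N=2^{\lceil k^{1+\epsilon}\rceil}$ for $k\ge1$, and
$$\eta=\max(\bar h_N,1/N),\qquad s=\max\{\eta\log(1/\eta),N^{\epsilon-1}\},\qquad x=(1-3\epsilon)\tau_N(\eta).$$
Let $\mu$ run through the multiples of $su$ with $|\mu|\le\min(1/s,c_\epsilon\sqrt\ell)$. Since $\log(1/s)\ge(1-\epsilon)\log(1/\eta)-\log u$,
$$\log|\mathscr A_N|+\log\ell\ge(1-\epsilon)\tau_N(\eta)-C\log u.$$
Thus $\sum_{\mathscr A_N}P(E_\alpha)\ge\ell^{\epsilon-1}\asymp k^{\epsilon^2-1}$, which is not summable.

Distinct triples with the same $N$ have $d\ge u$. The ratio of the $k$th value of $N$ to the preceding one is at least $\exp(ck^\epsilon)$. By (19), $\rho\le\frac12$ and $\rho\sqrt{xx'}\le C$ for all distinct pairs. By (20) and (F5), infinitely many $E_\alpha$ occur a.s. Lemma 8 gives $\limsup\Delta_n(h_n)/\tau_n(h_n)\ge1-3\epsilon$, and $\epsilon$ is arbitrary.

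(b) Fix integers $L$ and $L'$. Take $\epsilon=1-\gamma$, $\eta=N^{-\gamma}$ and $x=\max(x_{2N},\gamma\ell)+L'$, and keep only those $N$ with $x_{2N}\le2\ell$. The series $\sum N^\gamma\ell^{3/2}e^{-x}$ still diverges. It also diverges when $\log_2N$ is restricted to a suitable residue class modulo a large integer $K$, and we make this restriction.

Let $\mathscr A_N$ consist of the triples with
$$n\in(N+\lfloor N/\ell\rfloor\mathbb Z)\cap[N,2N],\qquad\mu,s\in\eta\mathbb Z,\qquad|\mu|\le c_\epsilon\sqrt\ell,\qquad\eta\sqrt\ell\le s\le2\eta\sqrt\ell.$$
Then $|\mathscr A_N|\asymp N^\gamma\ell^2$ and $P(E_\alpha)\asymp\ell^{-1/2}e^{-x}$, so $\sum P(E_\alpha)=\infty$.

Fix $\alpha\in\mathscr A_N$, and first let $\alpha'\in\mathscr A_N$. If $d>\ell$, the factor in (20) is bounded. There are $O(\ell^3)$ other triples, and for these, with $n\le n'$,
$$\rho=\{1+O(N^{-c})\}\Big(\frac n{n'}\cdot\frac{2ss'}{s^2+s'^2}\Big)^{1/2}\exp\Big\{-\frac{(\mu-\mu')^2}{2(s^2+s'^2)}\Big\}.$$
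If the lattice indices of $(n,\mu,s)$ differ by $(i,j,l)$, then
$$x(1-\rho)\ge c\min(\ell,|i|+j^2+l^2)-o(1).$$
By (21), these triples contribute at most $CP(E_\alpha)$ in total.

Next let $\alpha'\in\mathscr A_{N'}$ with $N'>N$, so that $\rho\le2^{(1-K)/2}$. By (19), the factor in (20) is bounded if $N'\ge N^2$ or $d>\ell$. The remaining triples form a fraction $O(\ell N^{-\gamma})$ of $\mathscr A_{N'}$. For them the factor is at most $CN^{\gamma/2}$, if $K$ is large. Hence
$$\sum_{\mathscr A_{N'}}P(E_\alpha\cap E_{\alpha'})\le CP(E_\alpha)\sum_{\mathscr A_{N'}}P(E_{\alpha'}).$$

By (F5), infinitely many $E_\alpha$ occur a.s. Here $u\eta^2/s^2\le C$ and $u\sqrt s\to0$. Since $x\le3\ell$ for large $N$, the loss in Lemma 8 is bounded by a constant that does not depend on $L'$. Choose $L'$ larger than this constant. Then, infinitely often, $\Delta_n(h)>x_{2N}\ge x_n$ for all $h\in[\eta/L,L\eta]$. This holds a.s. for every integer $L$, which proves (b). □

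## 5. The choices made in practice.

Since $\tau_n(h)\le(1+o(1))\log n$ for $h\ge1/n$, Theorem 1 shows that the BIC increment $a_{n,m}=3\log n/(2n)$ is strongly consistent for every bandwidth allowed by (4). So is the threshold $(1+\epsilon)\tau_n(h_n)/n$, which can be much smaller.

For a finite normal mixture, the normal reference bandwidth $h_n=1.06\hat\sigma n^{-1/5}$ satisfies the condition of Theorem 2. With it, $na_{n,m}=\frac15\log n+c\log\log n$ gives strong consistency exactly when $c>5/2$.

James, Priebe and Marchette use $a_{n,m}=3/n$. With the normal reference bandwidth, this choice falls under the following result, so the estimator is not even consistent in probability.

**THEOREM 3.** *Assume (4) and $m_0<\infty$. Suppose that for each $m$, a.s. for all large $n$,*
$$na_{n,m}\le\log(1/h_n)-4\log\log n.$$
*Then $\hat m_n\to\infty$ a.s.*

PROOF. The hypothesis forces $h\le\ell^{-4}$. By Lemma 1, it suffices to show that each fixed $m\ge m_0$ is eventually rejected. Take $p\in\mathscr F_m^h$ with $\Lambda_n(p)\ge0$ and within $1$ of the supremum. Lemma 6(a) gives $NH^2\le C\ell$.

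Choose $y_N\asymp\sqrt\ell$ with $g(y_N)=\ell^3/N$. Take $m+1$ adjacent open intervals of length $3\ell^{-1/2}$, starting at $y_N$. On them $g\asymp g_h\asymp\ell^3/N$. By the Borel–Cantelli lemma, the middle third of each eventually contains one of $X_1,\ldots,X_N$.

One of the intervals, $I$, contains no component mean of $p$, so every component is monotone on $I$. Also
$$\int_Ip\le2\int_Ig_h+2H^2\le C\ell^{5/2}/N.$$
Hence $p\le C\ell^3/N$ within distance $\ell^{-1/2}/2$ of the middle third of $I$.

Let $X_i$ lie in that middle third, and put $\psi=\phi_{2h}(\cdot-X_i)$. The competitor $(p+\psi/n)/(1+1/n)$ gives
$$\Delta_{n,m}(h)\ge E_Z\Big[1(|Z|\le\ell)\log\frac{\psi(X_i+hZ)}{np(X_i+hZ)}\Big]-2\ge\log\frac1h-3\log\ell-C.$$
This exceeds $na_{n,m+1}$ for large $n$. □

## 6. Conclusions.

For finite univariate normal mixtures, the threshold needed by the kernel-smoothed estimator is governed by the bandwidth. For bandwidths satisfying (4) and comparable to a nonrandom sequence, Lemmas 6 and 9 give
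$$\limsup_{n\to\infty}\Delta_n(h_n)/\tau_n(h_n)=1\quad\text{a.s.}$$
The form of this law changes near $h=(\log n)^{-1/2}$. For substantially larger bandwidths, smoothing removes the gain available from components in the tails of the sample.

The exact test is proved only for bandwidths of order $n^{-\gamma}$, $0<\gamma<1$. For other bandwidths the threshold is determined to first order. All results are asymptotic and concern global optimization of the criterion. Exact tests for slowly decreasing bandwidths and for multivariate mixtures are not addressed here.
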